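# ZIGZAGGING OF THE EXACT LEAST-CONSTRAINED LOGIC ON GAUSSIAN QUADRATIC PROGRAMS WITH A BOUNDARY START

Claude

*Autonomous unpublished manuscript*

## SYMBOLS

| | |
|---|---|
| $A$ | $n\times m$ matrix of constraint gradients $a_1,\dots,a_m$ |
| $G$ | Gram matrix $A^TA$ |
| $\ell$ | $\log m$ |
| $M[D,F]$ | Submatrix of $M$ with rows $D$ and columns $F$ |
| $N_L,\ N_F$ | Iteration counts of the exact least-constrained strategy and of Fletcher's strategy |
| $W,\ \chi_W$ | Active set and its diagonal indicator matrix |
| $Z$ | Constraints that are tight (satisfied as equalities) at the start |
| $\lambda$ | Vector of multipliers |
| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_F$ | Spectral and Frobenius norms |

## 1. INTRODUCTION

An active-set method must decide how readily to let go of a constraint. Most-constrained strategies, such as Fletcher's (Ref. 3), wait until the objective has been minimized on the current face and then release one constraint. Least-constrained strategies screen the whole active set at every iteration. Lenard (Ref. 2) compared the two kinds numerically. As summarized by Das (Ref. 1), both iteration counts grew about linearly with the number of variables, and the least-constrained count was about half the other.

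The recognized weakness of least-constrained strategies is zigzagging, the repeated passage of a constraint between active and inactive status. Das attributed it mainly to steps that violate constraints just dropped. He therefore sought the *desired active set*, which has nonnegative multipliers and gives a step that violates no dropped constraint. He constructed it for up to three tight constraints and gave a safe partial rule for more. Behind this program lies the expectation that a logic which always finds the desired set would keep the advantage seen by Lenard and be free of zigzagging.

The present work shows that this expectation fails on large random problems. Consider the projection of a point onto a polyhedron with $m$ independent Gaussian constraint gradients in $n$ variables, where $m/n\to\alpha\in(0,1)$. A fixed fraction of the constraints is tight at the start, and the others have independent uniform slacks. Each iteration adds at most one constraint. Then, with probability tending to one, the strategy that always uses the desired active set takes **more than $m^{1.03}$ iterations**. On the same problems Fletcher's strategy takes **$O(m)$ iterations** on average, outside an event of vanishing probability. The ranking of the two strategies is thus reversed, by a power of the problem size. The problems are strictly convex, nondegenerate and, with probability tending to one, of bounded condition number.

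Earlier negative results use specially built problems. Wolfe (Ref. 5) gave a nonquadratic example of convergence to a nonoptimal point. Exponential worst cases are known for steepest descent in linear programming (Ref. 6), and for the methods of Wolfe and of Lawson and Hanson, which are close relatives of Fletcher's (Refs. 7 and 8). The classical average-case bounds concern parametric pivoting (Refs. 9 and 10), and their device of sign invariance is borrowed below. No earlier rigorous average-case comparison of the two strategies is known to the author.

The cause of the zigzagging is as follows. Each constraint met for the first time gives all the multipliers a small, nearly independent random kick. A small multiplier therefore moves like a Brownian motion, and the slack of a released constraint moves like the integral of one. Such an integral stays positive for a time $t$ with probability of order $t^{-1/4}$, by results of McKean and Sinai (Refs. 11 and 12). This slow decay means that constraints with very small multipliers are plentiful, and they are released and met again on many time scales. Bertoin (Ref. 13) studied a related reflected process in one dimension. The main difficulty here is that the returning constraints also kick one another, and those kicks carry no fresh randomness.

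The strategies and theorems are stated in Chapter 2. Chapters 3 to 5 give estimates for the path and its multipliers, and Chapter 6 extracts the Brownian motions. The two theorems are proved in Chapters 7 and 8.

## 2. REVIEW OF THE TWO STRATEGIES

### 2.1 The Problem

The problem is

$$\text{minimize } f(x)=\tfrac12|x-p|^2\quad\text{subject to}\quad a_i^Tx\le b_i,\quad i=1,\dots,m, \tag{1}$$

with starting point $x=0$. The following model is assumed throughout.

(a) The entries of $A$ are independent $N(0,1/n)$ variables, and $p$ is a fixed vector of length $\sqrt n$.

(b) $b_i=0$ on a fixed set $Z$. The other $b_i$ are uniform on $(0,1)$, independently of each other and of $A$.

(c) $m/n\to\alpha\in(0,1)$ and $|Z|/m\to\pi\in(0,1)$.

For a set $W$, let $y(W)$ minimize $f$ with the constraints of $W$ taken as equalities. Write

$$y=p-A\lambda,\qquad w=A^Ty-b,$$

where $\lambda$ vanishes off $W$ and $w$ vanishes on $W$. Almost surely $G$ is nonsingular and, for every $W$, all the remaining components of $\lambda$ and $w$ are nonzero. Indeed, they are invertible affine functions of $A^Tp$, which has a density given $G$ and $b$.

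### 2.2 Active-set Strategies

The framework is Powell's (Ref. 4), as in Ref. 1. An iteration moves from $x$ toward $y(W)$ as far as feasibility allows. If it stops short, one blocking constraint is recorded. Simultaneous blockings, should they occur, are handled by further iterations of length zero.

**I. Exact least-constrained strategy.** A set $K$ of tight candidates is kept, initially $Z$. The active set is the desired set of $K$, that is, the set $W\subset K$ with $\lambda\ge0$ and $w_K\le0$. It exists and is unique, since these are the Kuhn-Tucker conditions for minimizing $f$ under the inequalities in $K$. After the step, $K$ consists of its members that are still tight and the blocking constraint. The value $f(y)$ increases strictly after each blocked iteration. Hence some $y$ is eventually reached, and it solves (1).

**II. Fletcher's strategy.** Initially $W=Z$, and blocking constraints are added to $W$. When $y(W)$ is reached, the method stops if $\lambda\ge0$. Otherwise it drops the constraint with the most negative normalized multiplier $|a_i|\lambda_i$.

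### 2.3 Results

**Theorem 1.** Under (a)–(c), $P(N_L>m^{1.03})\to1$.

**Theorem 2.** Under (a)–(c), there are a constant $C$ and events $\mathcal G$ with $P(\mathcal G)\to1$ such that $E[N_F\mathbf 1_{\mathcal G}]\le Cm$.

By Markov's inequality, $N_L/N_F\ge m^{0.02}$ with probability tending to one.

Below, $c$ and $C$ are positive constants depending only on $\alpha$ and $\pi$, and $m$ is large. The notation $X\lesssim Y$ means $X\le\ell^CY$, and "whp" means with probability tending to one.

Besides the Chernoff and Bernstein bounds, two standard facts are used (Ref. 14).

- A function of $A$ that is $L$-Lipschitz in the Frobenius norm deviates from its mean by more than $u$ with probability at most $2e^{-nu^2/(2L^2)}$.
- The singular values of a standard Gaussian $r\times k$ matrix, $r\ge k$, lie within $\sqrt k+u$ of $\sqrt r$ with probability at least $1-2e^{-u^2/2}$.

In particular the following event, which will serve in Theorem 2, holds whp:

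$$\mathcal G=\{\text{all singular values of }[A,\ p/\sqrt n]\text{ lie in }[c,C]\}.$$

## 3. THE PATH AND ITS MULTIPLIERS

Chapters 3 to 7 concern strategy I. On a step of positive length, $y$ minimizes $f$ under all the inequalities that are tight at the start of the step. Consequently, *deleting constraints that have not yet been tight does not alter the path so far*.

Give the path a clock by setting $(1+t)x(t)=\int_0^ty(u)\,du$. The last step takes infinite time. The functions $W(t),y(t),\lambda(t),w(t)$ are right-continuous step functions, and the scaled slack satisfies

$$s(t)=(1+t)\,(b-A^Tx(t))\ge0,\qquad \dot s=-w .$$

A *change of status* is an entry into $W(t)$ or a departure from it. After a step of positive length, $K$ consists of $W$ and the blocking constraint. Each entry therefore needs its own iteration, and there are at most $2N_L+m$ changes of status.

Put

$$R=1-\frac{|Z|}{2n},\qquad z=R\lambda+w,\qquad E=I-G/R,\qquad M_W=(I-E\chi_W)^{-1}E .$$

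Since $R\lambda=\chi_Wz$, one has $z=A^Tp-b+E\chi_Wz$. Subtraction gives

$$z(W')-z(W)=M_W(\chi_{W'}-\chi_W)\,z(W'), \tag{2}$$

$$M_{W'}-M_W=M_W(\chi_{W'}-\chi_W)M_{W'} . \tag{3}$$

With $\bar W$ denoting the complement of $W$,

$$M_W=\begin{bmatrix}RG_{WW}^{-1}-I&-G_{WW}^{-1}G_{W\bar W}\\ -G_{\bar WW}G_{WW}^{-1}& I-R^{-1}\big(G_{\bar W\bar W}-G_{\bar WW}G_{WW}^{-1}G_{W\bar W}\big)\end{bmatrix}. \tag{4}$$

For a function $g$ on an interval $I$, let $V_I(g)^2$ be the supremum of $\sum_r(g(t_{r+1})-g(t_r))^2$ over increasing sequences in $I$. The subscript is omitted when $I$ is understood. Write $\chi_i(t)$ for the indicator of $i\in W(t)$.

**Lemma 1.**

(i) If $i\in W(t)$, then $z_i(t)>0$. If $i$ is tight at time $t$ but outside $W(t)$, then $z_i(t)<0$. The second case includes the moment at which $i$ leaves $W$.

(ii) If $s_i(t_0)=0$, then $s_i(t)=\max_{t_0\le u\le t}\left(-\int_u^tz_i\right)$ for $t\ge t_0$.

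(iii) On any interval $[0,t]$, $V(\chi_iz_i)\le3V(z_i)+|z_i(0)|$.

**Proof.** Part (i) follows from $\lambda\ge0$, feasibility and nondegeneracy. For (ii), note that $s_i(t)=s_i(u)+\int_u^t(R\lambda_i-z_i)\ge-\int_u^tz_i$, with equality when $u$ is the last zero of $s_i$.

For (iii), classify consecutive partition points by the status of $i$. An (active, active) pair contributes an increment of $z_i$. An (active, inactive) pair encloses a time with $z_i<0$, so its contribution is at most an increment of $z_i$ within the pair. The first (inactive, active) pair contributes at most $V(z_i)+|z_i(0)|$. Each later one is preceded by a departure that follows the previous such pair. Its contribution is at most the increment of $z_i$ since that departure, and these intervals are disjoint. ∎

**Lemma 2.** If $u(t)$ is a vector step function with at most $m^2$ jumps and $B$ is a matrix, then

$$\sum_iV((Bu)_i)^2\le C\ell^2\|B\|^2\sum_iV(u_i)^2 .$$

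**Proof.** This is the Rademacher–Menshov argument. Number the steps consecutively, and let $S(g)$ be the sum of the squared increments of $g$ over all dyadic intervals of step numbers. Every interval splits into at most $C\ell$ dyadic ones, so $V(g)^2\le C\ell S(g)$. There are at most $C\ell$ dyadic levels, so $S(g)\le C\ell V(g)^2$. Finally, $\sum_iS((Bu)_i)\le\|B\|^2\sum_iS(u_i)$. ∎

## 4. ACTIVE SETS NEAR THE INITIAL ONE

### 4.1 The Initial Set

Write $W_0=W(0)$ and $M_0=M_{W_0}$.

**Lemma 3.** Whp the following hold.

(i) $\|M_0[F,F]\|\le\ell^2\sqrt{|F|/m}$ for every set $F$.

(ii) $\max_i|z_i(0)|\le\ell$.

(iii) For $m^{-1/3}\le\eta\le1$, the inequality $|z_i(0)|\le\eta$ holds for at most $C\eta m$ indices, and for at least $c\eta m$ indices in $W_0$.

**Proof.** Fix $S\subset Z$. Reversing the sign of $a_i$, $i\in Z$, preserves the distribution of the data and the point $y(S)$. It reverses $z_i(S)$ and conjugates every $M_W$ by a diagonal sign matrix. Exactly one of the $2^{|Z|}$ patterns of reversal gives $W_0=S$. Hence, for events $\mathcal B(S)$ invariant under these reversals,

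$$P(\mathcal B(W_0))=2^{-|Z|}\sum_{S\subset Z}P(\mathcal B(S)). \tag{5}$$

It is therefore enough to treat a fixed $S$ with $\big||S|-|Z|/2\big|\le\ell\sqrt m$.

For $|F|>m/\ell^3$, part (i) follows from $\|M_S\|\le C$ on $\mathcal G$. For smaller $F$, let $\tilde G$ be the Gram matrix of the vectors $a_i$, $i\in F$, after their components in the span of $\{a_j:j\in S\setminus F\}$ have been removed. By block elimination, $M_S[F,F]$ is given by eqn. (4) with $\tilde G$ and $S\cap F$ in place of $G$ and $W$. That expression vanishes at $\tilde G=RI$. The matrix $n\tilde G$ is Wishart with $n-|S\setminus F|$ degrees of freedom. Thus $\|\tilde G-RI\|\le C\ell\sqrt{|F|/m}=o(1)$, except with probability $m^{-3|F|}$. A union bound gives (i).

The vector $\lambda_S=G_{SS}^{-1}A_S^Tp$ is spherically symmetric, and whp its length is of order $\sqrt n$. It is thus a standard Gaussian vector times a factor of order one. Given $A_S$ and $b$, the other components $w_i=a_i^Ty(S)-b_i$ are independent Gaussians, with variance of order one whp. Gaussian tails give (ii). Chernoff bounds at dyadic values of $\eta$ give (iii). ∎

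Part (iii) implies

$$\sum_{i\in F}z_i(0)^2\ge c|F|^3/m^2\qquad\text{whenever }|F|\ge m^{0.7}. \tag{6}$$

### 4.2 Nearby Sets

Fix

$$T=m^{-0.24},\qquad \rho=\ell^5\sqrt T ,$$

and call $W$ *near* if $|W\triangle W_0|\le\rho m$. Let $W$ be near, let $|F|\lesssim\rho m$, and put $F'=F\cup(W\triangle W_0)$. Restricting eqn. (3) to $F'$ and using Lemma 3(i) gives $\|M_W[F',F']\|\le2\|M_0[F',F']\|$. It follows that

$$\|(M_W-M_0)[F,F]\|\lesssim\rho,\qquad \|M_W[F,F]\|\lesssim\sqrt{|F|/m}+\rho . \tag{7}$$

The term $\rho$ is too large for the shortest time scales. The next lemma removes it at the price of a few exceptional rows. Let $L_W$ be $M_W-M_0$ with its diagonal set to zero.

**Lemma 4.** Let $k,k'\ge1$ and $\beta$ be deterministic, with

$$k+k'\le\rho m/2,\qquad \beta^2\ge m^{0.01}\rho\,(k+k')/m .$$

Call a set $D$ *bad for* $W$ if $|D|\le k$ and $\|L_W[D,F]\|>\beta$ for some witness $F$ with $|F|\le k'$. Whp, for every near $W$, each family of disjoint bad sets has at most $\ell^6\rho^2/\beta^2$ members.

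**Proof.** By eqn. (5), $W_0$ may again be replaced by a fixed $S$. Let $\mathcal A$ be the set of matrices $A$ that have singular values in $[c,C]$ and satisfy Lemma 3(i) for $S$. Put $r=\lfloor\ell^6\rho^2/\beta^2\rfloor+1$, so that $r(k+k')\le\rho m$.

Suppose that $D_1,\dots,D_r$ are disjoint bad sets with witnesses $F_1,\dots,F_r$. Fixed $1/4$-nets then contain unit vectors $\phi_a,\psi_a$, supported on $D_a,F_a$, such that

$$\Theta(A)=\sum_{a=1}^r\phi_a^TL_W\psi_a>r\beta/2 .$$

There are at most $e^{C\ell\rho m}$ choices of $W$, the sets and the vectors. Fix one choice, and let $F'$ be the union of all these sets with $W\triangle S$.

Disjointness of the $D_a$ gives $\|\sum_a\phi_a\psi_a^T\|_F=\sqrt r$. On $\mathcal A$, the matrices $M_S[F',F']$ and $M_W[F',F']$ have spectral norm at most $C\ell^2\sqrt\rho$. By eqn. (4) they are $C$-Lipschitz functions of $A\in\mathcal A$ in the Frobenius norm. Eqn. (3) now shows that $\Theta$ is $C\ell^2\sqrt{\rho r}$-Lipschitz on $\mathcal A$. Extend it to all matrices with the same constant.

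The set $\mathcal A$ is invariant under reversal of any column, and $L_W$ has zero diagonal. Hence $E[\Theta\mid\mathcal A]=0$. As $P(\mathcal A)\ge1/2$, Gaussian concentration gives

$$P(\mathcal A,\ \Theta>r\beta/2)\le C\exp\!\big(-cnr\beta^2/(\ell^4\rho)\big)\le Ce^{-c\ell^2\rho m}.$$

A union bound completes the proof. ∎

## 5. THE EARLY PART OF THE PATH

Let $\mathcal S$ be the event $N_L\le m^{1.03}$. A statement holds *whp on* $\mathcal S$ if the probability that $\mathcal S$ occurs and the statement fails tends to zero.

Call $i$ *marginal* if $|z_i(0)|\le V(z_i)$, the variation being taken on $[0,T]$. Every $i$ for which $z_i$ changes sign is marginal. Let $\mathcal C$ consist of the marginal constraints and those $j\notin Z$ with $b_j\le2\ell T$.

**Lemma 5.** Whp on $\mathcal S$, the following hold on $[0,T]$.

(i) A constraint that changes status after the time at which it is first tight is marginal. The set $\mathcal C$ contains all constraints that change status, and all constraints outside $Z$ that become tight.

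(ii) $|\mathcal C|\le\rho m$ and $\sum_{i\in\mathcal C}V(z_i)^2\lesssim mT^{3/2}$. In particular, every $W(t)$ is near.

(iii) $|y(t)-y(0)|\le\ell^2\sqrt{Tn}$.

(iv) $|w_j(t)-w_j(0)|\le\ell^3\sqrt T$ as long as $j$ has not been tight.

**Proof.** The first assertion of (i) follows from Lemma 1(i), since $z_i$ must take both signs. A nonmarginal constraint has $|z_j|\le2\ell$ throughout. If it lies outside $Z$ and becomes tight by time $T$, then $b_j\le2\ell T$. This proves (i).

Whp at most $4\ell Tm$ indices outside $Z$ have $b_j\le2\ell T$. For (ii), apply the definitions to an initial segment of $[0,T]$, put $\mu=|\mathcal C|$, and suppose first that $\mu\le m^{0.95}$. By eqn. (2),

$$z(t)=z(0)+M_0u(t),\qquad u(t)=(\chi_{W(t)}-\chi_{W_0})z(t),$$

and $u$ is supported on $\mathcal C$. Let $\mathcal E=\sum_{i\in\mathcal C}(V(z_i)+|z_i(0)|)^2$. Lemma 1(iii) gives $\sum_iV(u_i)^2\le C\mathcal E$. The definition of $\mathcal C$ and Lemmas 2 and 3 give

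$$\mathcal E\le4\sum_{i\in\mathcal C}V(z_i)^2+C\ell^3Tm,\qquad \sum_{i\in\mathcal C}V(z_i)^2\le C\ell^6\frac\mu m\,\mathcal E .$$

Since $\ell^6\mu/m\to0$ and $\|M_0\|\le C$, it follows that

$$\mathcal E\le C\ell^3Tm,\qquad \sum_{i\in\mathcal C}V(z_i)^2\le C\ell^9T\mu,\qquad \sum_{i=1}^mV(z_i)^2\le C\ell^5Tm . \tag{8}$$

Either $\mu\le8\ell Tm$, or at least half of $\mathcal C$ is marginal. In the second case eqns. (6) and (8) give $\mu^3/m^2\le C\ell^9T\mu$. In both cases $\mu\le\rho m$.

The supposition $\mu\le m^{0.95}$ holds initially. It remains to show that it survives the next jump, from $W$ to $W'$, if that jump occurs by time $T$. Let $H=W'\setminus W$. Each $i\in H$ has $z_i>0$ just before the jump. If it was tight earlier, it is already marginal. If not, the argument for (i) applies. Thus $H$ lies in the set $\mathcal C$ of the segment before the jump.

The members of $W$ are tight at the jump, so $\lambda^Tw'\le0$. Therefore

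$$c|\lambda'-\lambda|^2\le(\lambda'-\lambda)^TG(\lambda'-\lambda)=\lambda'^Tw+\lambda^Tw'\le|\lambda'-\lambda|\,|z_H| .$$

So $|z'-z|^2\le C\mathcal E$, and the last bound in (8) persists with a larger constant. By eqn. (6), at most $C\ell^2T^{1/3}m=m^{0.92+o(1)}$ constraints are then marginal. The supposition survives, and (8) holds again with its original constants. Induction proves (ii).

Part (iii) follows from $R(\lambda(t)-\lambda(0))=u(t)+\chi_{W_0}M_0u(t)$ and $|u(t)|^2\le C\mathcal E$.

For (iv), the path with constraint $j$ deleted is independent of $a_j$. Whp, for all $j\notin Z$, the first $m^2$ steps of that path satisfy $|a_j^T(y(t)-y(0))|\le\ell\,|y(t)-y(0)|/\sqrt n$. That path agrees with the true one until $j$ is tight, so (iii) gives (iv). ∎

For an interval $I\subset[0,T]$, define

$$\Psi(I)=\sum_{i\in\mathcal C}V_I(z_i)^2+\sum_{i\text{ marginal}}V_I(\chi_iz_i)^2 .$$

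This function is superadditive over intervals with disjoint interiors. By Lemmas 1(iii) and 5(ii), $\Psi([0,T])\lesssim mT^{3/2}$.

## 6. CONSTRAINTS MET FOR THE FIRST TIME

Let $U(t)$ be the set of constraints that have not been tight in $[0,t]$. The *history* $\mathcal F_t$ consists of $U(t)$ and the data of all the other constraints. It determines the path up to time $t$.

Fix a deterministic interval $I=[t_0,t_0+\tau]\subset[0,T]$ with $\tau\ge m^{-0.86}/2$, and write $W=W(t_0)$. By eqn. (2),

$$z(t)-z(t_0)=M_W\kappa(t),\qquad \kappa(t)=(\chi_{W(t)}-\chi_W)z(t). \tag{9}$$

**Lemma 6.** Let $D\subset W$ be determined by $\mathcal F_{t_0}$, with $|D|\le\rho m$. On an enlarged probability space there are a vector function $\kappa^0$, supported on a set $J$, and a process $B=(B_i)_{i\in D}$ with the following properties. Given $\mathcal F_{t_0}$, the $B_i$ are independent Brownian motions with a common variance parameter in $[c,C]$. Whp on $\mathcal S$, $|J|\lesssim m\tau$ and, for all $t\in I$,

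$$|(M_W\kappa^0(t))_D-B(t-t_0)|^2\lesssim m^{-0.05}|D|\tau, \tag{10}$$

$$|\kappa(t)-\kappa^0(t)|^2\lesssim m\sqrt T\,\tau+\Psi(I). \tag{11}$$

**Proof.** Call the history *regular* if it has at most $m^2$ steps, satisfies Lemma 5(iii) up to $t_0$, and has $|U(t_0)|\ge cm$ and $c\sqrt n\le|y(0)|\le\sqrt n$. This holds whp on $\mathcal S$. For other histories any independent Brownian motions will serve. Condition on a regular history.

(a) *The conditional law.* The event $U(t_0)=U$ imposes one condition on the data outside $U$. For each $j\in U$ separately, it also requires that the path generated by those data avoid constraint $j$. Hence the pairs $(a_j,b_j)$, $j\in U(t_0)$, are independent, each having the original law conditioned on $b_j>\max_{t\le t_0}a_j^Tx(t)$.

Put $d(t)=y(t)-x(t)$, so that $\dot x=d(t)/(1+t)$, and define

$$\theta=\ell^4\sqrt T,\qquad \omega_j=a_j^Td(t_0),\qquad \sigma_j=s_j(t_0).$$

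With respect to the product of the Gaussian law and Lebesgue measure, $(a_j,\sigma_j)$ has density

$$c_0\,\mathbf 1\Big\{\max_{t\le t_0}a_j^Tx(t)<b_j<1\Big\},\qquad b_j=a_j^Tx(t_0)+\frac{\sigma_j}{1+t_0}.$$

On each step, $x(t)$ and $d(t)$ move along line segments. So, outside a set of Gaussian measure $e^{-c\ell^2}$,

$$|\omega_j|\le\ell,\qquad |a_j^Tx(t)|\le2\ell T,\qquad |a_j^Td(t)-\omega_j|\le\theta\qquad(t\le t_0).$$

In particular $c_0\in[1/2,2]$. Let $J$ be the set of $j\in U(t_0)$ in the region

$$\theta\le\omega_j\le\ell,\qquad 0<\sigma_j\le\omega_j\tau .$$

In this region, off the exceptional set, $a_j^Tx(t)$ is nondecreasing and the indicator equals one. At a cost of $Cme^{-c\ell^2}$ in total variation, the density may therefore be taken constant on the region.

Now $A_W^Td(t_0)=0$. Hence, given $J$ and the pairs $(\omega_j,\sigma_j)_{j\in J}$, the vectors $A_W^Ta_j$, $j\in J$, are independent with law $N(0,G_{WW}/n)$.

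(b) *Proof of eqn. (10).* For $j\in J$ set

$$\kappa_j^0(t)=\omega_j\mathbf 1\{\sigma_j\le\omega_j(t-t_0)\}.$$

The mean of $|\kappa^0(t)|^2$ is $c_0|U(t_0)|\,E[\omega^3;\,\theta\le\omega\le\ell]\,(t-t_0)$, where $\omega$ is a centered Gaussian with variance of order one. Note that $m\tau\ge m^{0.14}/2$. Bernstein's inequality on a grid, together with monotonicity in $t$, gives whp $|J|\lesssim m\tau$ and

$$|\kappa^0(t)|^2/(nR)=\gamma(t-t_0)+O(m^{-0.05}\tau)\qquad(t\in I).$$

Here $\gamma\in[c,C]$ depends only on the history.

By eqn. (4) and part (a), given $\kappa^0$, the process $(M_W\kappa^0(t))_D$ is centered Gaussian with independent increments. Its covariance is $\Sigma\,|\kappa^0(t)|^2/(nR)$, where $\Sigma=I+M_W[D,D]$. It can thus be written as $\Sigma^{1/2}\hat B(|\kappa^0(t)|^2/(nR))$, with $\hat B$ a standard Brownian motion in $\mathbb R^D$.

Put $B(u)=\hat B(\gamma u)$. By eqn. (7), $\|\Sigma^{1/2}-I\|^2\lesssim\rho$. This and the Brownian modulus of continuity give eqn. (10).

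(c) *Proof of eqn. (11).* If $i\notin U(t_0)$ and $\kappa_i(t)\ne0$, then $i$ is marginal, and $|\kappa_i(t)|\le V_I(\chi_iz_i)+V_I(z_i)$. These indices contribute at most $2\Psi(I)$.

Let $j\in U(t_0)$. Until $j$ is tight, $|w_j|\le2\ell$ by Lemmas 3(ii) and 5(iv). So $\kappa_j=\kappa_j^0=0$ on $I$ if $\sigma_j>2\ell\tau$. Otherwise, since $w_j(t_0)=\omega_j-\sigma_j/(1+t_0)$, Lemma 5(iv) gives

$$|w_j(t)-\omega_j|\le\theta,\qquad |s_j(t)-\sigma_j+\omega_j(t-t_0)|\le\theta\tau$$

until $j$ is tight.

If $j$ has been tight by time $t$, then $j\in\mathcal C$. Either $\kappa_j(t)=z_j(t)$, or $\kappa_j(t)=0$ and $z_j$ has changed sign in $I$. In both cases

$$|\kappa_j(t)-\omega_j|\le V_I(z_j)+\theta .$$

Call $j$ *doubtful at* $t$ if $\sigma_j\le\theta\tau$ or $|\sigma_j-\omega_j(t-t_0)|\le\theta\tau$. If $j$ is not doubtful, it has been tight by time $t$ exactly when $\kappa_j^0(t)\ne0$. Such indices contribute at most $2\Psi(I)+2|J|\theta^2$.

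The density in (a) is at most 2, and $m\theta\tau\ge m^{0.02}$. Chernoff bounds on a grid of mesh $\theta\tau/\ell$ show that whp at most $Cm\theta\tau$ indices are doubtful at any one time. They contribute at most $C\Psi(I)+C\ell^2m\theta\tau$. Adding the three contributions gives eqn. (11). ∎

## 7. THE LEAST-CONSTRAINED CASE

### 7.1 A Single Constraint

Sinai's estimate (Ref. 12) states that, for a standard Brownian motion and $u\ge1$,

$$P\Big(\int_0^rB\ge-1\text{ for all }r\le u\Big)\ge cu^{-1/4}. \tag{12}$$

The same bound holds with the barrier $-r$ in place of $-1$. To see this, require $B\ge-1$ on $[0,1]$, $B(1)\ge0$ and $\int_0^1B\ge0$, and apply (12) from time 1 onward.

**Lemma 7.** Let $\zeta$ be a Brownian motion with variance parameter in $[c,C]$, started in $[0,1]$. For $t\in[1/2,1]$ and $0<\epsilon\le1$, the following event has probability at least $c\epsilon^{3/2}$:

$$\frac\epsilon3\le\zeta(t)\le\frac{2\epsilon}3,\qquad \int_u^t\zeta\ge\frac\epsilon6(t-u)\quad\text{for all }u\in[0,t].$$

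**Proof.** The process $\tilde B(r)=\zeta(t-r)-\zeta(t)$ is a Brownian motion. It suffices that $\int_0^r\tilde B\ge-\epsilon r/6$ for all $r\le t$, and that $\tilde B(t)$ lie in a prescribed subinterval of $[-1,1]$ of length $\epsilon/3$.

By scaling, the first requirement holds on $[0,1/4]$ with probability at least $c\sqrt\epsilon$. This event is increasing in the increments of $\tilde B$, as is the event that $\tilde B$ reaches 1 by time $1/4$. By Harris's correlation inequality (Ref. 15), both occur with probability at least $c\sqrt\epsilon$.

Restart the motion when it first reaches 1. The remaining time lies in $[1/4,1]$, so the endpoint falls in the prescribed interval with probability at least $c\epsilon$. Given such an endpoint, the path has probability at least $c$ of staying above $1/2$ for nine tenths of the remaining time and above $-2$ afterward. Its integral from the restart is then never negative. ∎

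### 7.2 Proof of Theorem 1

The argument follows constraints with small multipliers through a nested sequence of time intervals. It finds more releases in the last interval than $\mathcal S$ permits.

(a) *The intervals.* Choose $t^*$ uniformly in $[T/2,T]$, independently of the data. Put $\epsilon=m^{-1/2000}$ and, for $l=0,\dots,620$,

$$\xi_l=m^{-l/1000},\qquad \tau_l=\xi_lt^*,\qquad t_l=t^*-\tau_l,\qquad I_l=[t_l,t^*],\qquad k_l=m\sqrt T\,\xi_l^{3/4}.$$

Then $t_0=0$, $\tau_l\ge m^{-0.86}/2$, $\tau_{l+1}=\epsilon^2\tau_l$ and $k_{l+1}=\epsilon^{3/2}k_l$.

The interval $I_l$ lies in a cell of one of two staggered grids of mesh $2T\xi_l$, and any given cell contains it with probability at most $C\xi_l$. So a nonnegative superadditive function of intervals has mean at most $C\xi_l$ times its value on $[0,T]$ when evaluated at $I_l$. By Markov's inequality, whp on $\mathcal S$,

$$\Psi(I_l)\lesssim m\sqrt T\,\tau_l,\qquad \#\{\text{changes of status in }(t_l,t^*]\}\lesssim m^{1.03}\xi_l . \tag{13}$$

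For $l\ge1$, the density of $t_l$ is at most $4/T$. Hence, whp on $\mathcal S$, $W(t)$ is constant on $[t_l-m^{-5},t_l]$.

Lemma 6 is applied below conditionally on $t^*$. The number of levels is fixed, so all the statements made whp hold together.

(b) *Exceptional rows.* Let $W'=W(t_{300})$ and $U'=U(t_{300})$. For each $l\ge300$, the parameters

$$k=k_l,\qquad k'=m^{1.04}\xi_l,\qquad \beta_l^2=m^{-0.005}\xi_l^{3/4}$$

satisfy the hypotheses of Lemma 4. Consider the subsets of $W'$ that are bad for $W'$ with a witness disjoint from $U'$. Choose a maximal disjoint family of them by a fixed rule, and let $X$ be the union of these families over $l$. By eqn. (4), $X$ is determined by $\mathcal F_{t_{300}}$. By Lemma 4, whp on $\mathcal S$,

$$|X|\lesssim\sum_{l\ge300}k_l\rho^2/\beta_l^2\lesssim m^{0.645},\qquad\text{whereas}\quad k_{300}=m^{0.655}. \tag{14}$$

Columns in $U'$ need no exceptional rows. Whp,

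$$\|M_{W'}[D,F]\|\lesssim\sqrt{(|D|+|F|)/m}\qquad\text{for all }D\subset W',\ F\subset U'. \tag{15}$$

Indeed, fix $D$ and $F$, and delete the constraints $F$. If $F\subset U'$, the active set at time $t_{300}$ is unchanged. By eqn. (4), the block in question is then $QA_F$, where $Q$ is computed from the reduced problem. Thus $Q$ is independent of $A_F$. It has rank at most $|D|$, and norm at most $C$ on $\mathcal G$. The singular-value bound gives (15) with failure probability $m^{-3(|D|+|F|)}$, which permits a union bound.

(c) *The sets followed.* Let $D_0$ consist of the first $\lfloor k_0\rfloor$ indices $i\in W_0$ with $z_i(0)\le\sqrt{\tau_0}$. Let $D_l$ consist of the first $\lfloor k_l\rfloor$ indices $i\in D_{l-1}\cap W(t_l)$ with $z_i(t_l)\le\sqrt{\tau_l}$. If fewer indices qualify, take them all. At $l=300$, also remove $X$. Then $D_l$ is determined by $\mathcal F_{t_l}$.

Fix $l$, and write $D=D_l$ and $W=W(t_l)$. Apply Lemma 6 to $I_l$, and define the remainder $r$ by

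$$z_D(t)=z_D(t_l)+B(t-t_l)+r(t).$$

The next step proves that, whp on $\mathcal S$,

$$\sup_{t\in I_l}|r(t)|^2\lesssim m^{-0.005}k_l\tau_l . \tag{16}$$

(d) *The remainder.* Put $e=\kappa(t)-\kappa^0(t)$, and let $F$ be its support. By eqns. (9) and (10), only $(M_We)_D$ needs to be estimated. Lemmas 5 and 6 and eqn. (13) give

$$|e|^2\lesssim m\sqrt T\,\tau_l=\xi_l^{-3/4}k_l\tau_l,$$

$$|F|/m\lesssim\min(\sqrt T,\ m^{0.03}\xi_l)\le T^{1/8}(m^{0.03}\xi_l)^{3/4}=m^{-0.0075}\xi_l^{3/4}.$$

Call a matrix *small* if its squared norm is $\lesssim m^{-0.005}\xi_l^{3/4}$. A small matrix applied to $e$ satisfies the bound in (16). Since $|D|/m\le\sqrt T\xi_l^{3/4}$, any matrix of norm $\lesssim\sqrt{(|D|+|F|)/m}$ is small.

If $l<300$, then $\rho^2\lesssim m^{-0.24}\le m^{-0.015}\xi_l^{3/4}$. So $M_W[D,F]$ is small by eqn. (7), and (16) follows.

If $l\ge300$, the set $D\cup F\cup(W\triangle W')$ has size $\lesssim m^{0.73}\le mT$, by eqn. (13). Eqns. (3) and (7) then give

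$$\|(M_W-M_{W'})[D,F]\|^2\lesssim\rho^4\lesssim m^{-0.48}\le m^{-0.015}\xi_l^{3/4},$$

because $\xi_l\ge m^{-0.62}$. This block is small. The block $M_{W'}[D,F\cap U']$ is small by eqn. (15). On the columns $F\setminus U'$, write $M_{W'}$ as the sum of $M_0$, $L_{W'}$ and a diagonal matrix.

- The block of $M_0$ is small by Lemma 3(i).
- The block of $L_{W'}$ has norm at most $\beta_l$, since $D\subset W'\setminus X$, $|F|\le m^{1.04}\xi_l$, and the family chosen in (b) is maximal.
- The diagonal entries are $\lesssim\rho$ in modulus by eqn. (7), and $|e_i|\le|z_i(t)|$ on $D$.

Consequently $|r(t)|^2\lesssim m^{-0.005}k_l\tau_l+\rho^2|z_D(t)|^2$. Whp $|z_D(t)|^2\lesssim k_l\tau_l+|r(t)|^2$ throughout $I_l$. The last term can therefore be absorbed, and (16) follows.

(e) *Survival.* The claim is that, whp on $\mathcal S$, $|D_l|\ge ck_l$ at every level. For $l=0$ this is Lemma 3(iii). Assume it for some $l<620$.

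Apply Lemma 7, with $t=1-\epsilon^2$, to the conditionally independent processes

$$\zeta_i(u)=\tau_l^{-1/2}\big(z_i(t_l)+B_i(\tau_lu)\big),\qquad i\in D_l .$$

By the Chernoff bound, whp at least $c\epsilon^{3/2}k_l=ck_{l+1}$ indices realize the event of that lemma.

Let $r_i^*$ be the supremum of $|r_i(t_{l+1})|$ and of the averages of $|r_i|$ over the intervals $[u,t_{l+1}]\subset I_l$ of length at least $m^{-5}$. Within a factor of two, only $C\ell$ interval lengths need be considered. Jensen's inequality gives

$$\sum_i(r_i^*)^2\le C\ell\sup_{t\in I_l}|r(t)|^2 .$$

By eqn. (16), the number of indices with $r_i^*\ge\epsilon\sqrt{\tau_l}/6$ is $\lesssim m^{-0.004}k_l$. This is $o(k_{l+1})$, since $k_{l+1}=m^{-0.00075}k_l$.

Every other index that realizes the event has

$$0<z_i(t_{l+1})\le\sqrt{\tau_{l+1}},\qquad \int_u^{t_{l+1}}z_i\ge0\quad(t_l\le u\le t_{l+1}).$$

For $u>t_{l+1}-m^{-5}$, the second inequality holds because $z_i$ is constant there. By Lemma 1(ii) such a constraint is tight at $t_{l+1}$, and by Lemma 1(i) it is active. It therefore qualifies for $D_{l+1}$. By eqn. (14), the removal of $X$ at level 300 costs a vanishing fraction. This proves the claim.

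(f) *The contradiction.* Take $l=620$. Each $i\in D_l$ has $\zeta_i(1)\le-1$ with conditional probability at least $c$, independently of the others. By eqn. (16), only $o(k_l)$ indices have $|r_i(t^*)|\ge\sqrt{\tau_l}$. So at least

$$ck_{620}=cm^{0.415}$$

constraints are active at $t_{620}$ and have $z_i(t^*)<0$. Each has changed status in $(t_{620},t^*]$. But by eqn. (13), the number of such changes is $\lesssim m^{1.03-0.62}=m^{0.41}$.

These incompatible statements both hold whp on $\mathcal S$. Hence $P(\mathcal S)\to0$. ∎

## 8. THE MOST-CONSTRAINED CASE

A *cycle* of Fletcher's strategy runs from the dropping of a constraint to the next arrival at a point $y(W)$. Each blocked iteration adds one constraint, and each cycle drops one. Hence $N_F$ is at most $m+1$ plus twice the number of cycles. Progress is measured cycle by cycle, as in the analysis of Wolfe's method in Ref. 16.

**Lemma 8.** On $\mathcal G$, a cycle that begins by dropping a constraint with multiplier $-\mu$ decreases $f$ by at least $c\mu^2$.

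**Proof.** Let $i$ be the constraint dropped. Throughout the cycle $i\notin W$ and

$$\nabla f(x)\in\vartheta\mu a_i+\operatorname{span}\{a_j:j\in W\},$$

where $\vartheta$ decreases from 1 to 0. This is true at the start. Let $\tilde a$ be the component of $a_i$ orthogonal to the span; then $|\tilde a|\ge c$ on $\mathcal G$. The full step is $-\vartheta\mu\tilde a$, which moves away from constraint $i$. A displacement $-\delta\mu\tilde a$ lowers $\vartheta$ by $\delta$, and enlarging $W$ preserves the relation. Along the way $df/d\vartheta=\vartheta\mu^2|\tilde a|^2$. Integration gives the result. ∎

**Proof of Theorem 2.** Work on $\mathcal G$. Let $x^*$ solve (1), put $\sigma^*=b-A^Tx^*$, and let $\nu(\eta)$ count the indices with $0<\sigma_j^*\le\eta$.

Consider the start of a cycle, at $x=y(W)$. Put $g=f(x)-f(x^*)$, and let $k$ be the number of $j\in W$ with $\sigma_j^*>0$. Since all $|a_j|$ lie in $[c,C]$, the selection rule gives $-\lambda_j\le C\mu$ for every $j$. Also $a_j^T(x-x^*)=\sigma_j^*$ on $W$. Therefore

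$$g=-\lambda^T\sigma^*-\tfrac12|x-x^*|^2\le\sum_{j\in W}\big(C\mu\sigma_j^*-c\,\sigma_j^{*2}\big)\le Ck\mu^2,$$

$$g\ge\tfrac12|x-x^*|^2\ge c\sum_{j\in W}\sigma_j^{*2}.$$

By the first inequality and Lemma 8, the cycle lowers $g$ by at least $cg/k$. By the second, $k\le\nu(\eta)+Cg/\eta^2$ for every $\eta>0$.

Initially $g\le n/2$. Taking $\eta=2^{-l}$ shows that at most $C(\nu(2^{-l})+n2^{-l})$ cycles start with $n8^{-l-1}<g\le n8^{-l}$. Hence

$$N_F\le Cm+C\sum_{l\ge0}\nu(2^{-l}). \tag{17}$$

If $\sigma_j^*>0$, then $x^*$ equals the solution $x^{(j)}$ of the problem without constraint $j$. This point is independent of $(a_j,b_j)$. On $\mathcal G$, every point of the form $p-A\lambda$ has length at least $c\sqrt n$. Given $b_j$ and an $x^{(j)}$ of at least that length, $a_j^Tx^{(j)}$ has density at most $C$. Thus $E[\nu(\eta)\mathbf 1_{\mathcal G}]\le C\eta m$, and eqn. (17) gives the theorem. ∎

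## 9. CONCLUSIONS

Finding the desired active set at every iteration does not prevent zigzagging. In the model of Section 2.1, the exact logic is blocked more than $m^{0.03}$ times per constraint, up to a negligible term, while Fletcher's strategy needs a bounded number of iterations per constraint. The exact logic releases a constraint as soon as its multiplier crosses zero, and later kicks readily undo that decision. Fletcher's strategy releases only the worst violator, and each release secures a definite decrease in the objective.

The result has several limitations.

- It is asymptotic, and does not contradict the experiments of Refs. 1 and 2 on small problems.
- It concerns the logic that returns the desired set. It does not cover the partial rule of Ref. 1 for more than three constraints, or rules with a release tolerance.
- Interior starting points are not treated.
- No matching upper bound on $N_L$ is proved, and the exponent $1.03$ is not expected to be sharp.

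If the Brownian approximation remained valid from times of order one down to times of order $1/m$, the count in Chapter 7 would give $N_L=m^{5/4+o(1)}$. This is left as a conjecture.

## (ABSTRACT)

Least-constrained active-set strategies have been favored on experimental grounds, and their zigzagging has been attributed to imperfect screening of the constraints. This work examines the strategy with perfect screening, in which the retained multipliers are nonnegative and the step violates no dropped constraint.

The problems are projections onto polyhedra with $m$ independent Gaussian constraint gradients in $n$ variables, with $m/n\to\alpha\in(0,1)$. A fraction of the constraints, tending to a limit in $(0,1)$, is tight at the start, and the rest have independent uniform slacks. Each iteration adds at most one constraint.

With probability tending to one, the exact least-constrained strategy takes more than $m^{1.03}$ iterations. Fletcher's most-constrained strategy takes $O(m)$ iterations on average, outside an event of vanishing probability. The lower bound rests on a Brownian approximation of the small multipliers and on the persistence exponent $1/4$ of integrated Brownian motion.
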